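# Approximate Decentralized Planning with Local Tasks: A Dichotomy for ω-Regular Team Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic hyperproperties describe teams of agents that move independently in a Markov decision process (MDP), see only their own histories, and are judged on their joint run. Planning for them is undecidable in general. We determine for which team objectives the optimum over all policies can be approximated, without discounting or a bound on memory. A team objective is an ω-regular language applied to an arbitrary labelling of joint states, and each agent may also have an ω-regular task of its own. We identify three patterns whose presence in the language is decidable. If one is present, no algorithm approximates the optimum, already for two agents and one local task. If none is present, the optimum can be approximated for any number of agents, even with shared randomized policies and several lower-bound constraints. For co-safety objectives the dichotomy also holds without local tasks. Our algorithm uses a tower-sized horizon, and we show that near-optimal plans can need tower-sized time, already for three agents and a reachability objective.

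## 1 Introduction

**Decentralized planning without a horizon.** Pontiggia et al. [17] introduced the logic PHyperLTL for planning with independent replicas of an MDP. They proved it undecidable, and their planner searches among policies with a fixed amount of memory. To bound what arbitrary policies could achieve, they use the centralized optimum. The two numbers can be far apart: on their smallest initial-state-opacity benchmark, the best policy found achieves 0.15 and the upper bound is 0.47. We ask for which objectives an algorithm can always close this gap.

**Temporal templates.** A team specification has a temporal shape, such as $\Diamond\beta$ or $\beta\,\mathsf U\,\beta'$, filled in with predicates on joint states. We call the shape a *template*. It is often accompanied by local tasks, such as each agent reaching its own target. We fix the template and take the MDP, the joint predicates and the local tasks as input.

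**Motivating example.** Two robots have their own tasks, and $\beta$ is a relation between their states, such as radio contact. We may require contact at some time, infinitely often, always, or from some time on. All four problems are routine for a centralized controller. For decentralized robots, our theorem shows that the first two templates can be approximated and the last two cannot.

Even the first is delicate, because time can carry information. One robot may act at a moment that encodes its whole history. The other observes nothing, but it can behave at each moment as if the history encoded by that moment had occurred. Waiting extremely long can therefore be useful, and an algorithm must bound how long.

**Contributions.** We call a template *elastic* if it avoids three explicit patterns.

1. In the presence of local tasks, the optimum for a template can be approximated exactly when the template is elastic. Elasticity is decidable (Theorem 3.4).
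2. The algorithm covers positive Boolean combinations of elastic templates and local tasks, shared randomized policies, and several lower-bound constraints. It returns finite-memory randomized policies (Theorem 4.1).
3. For co-safety templates, the same classification holds without local tasks (Corollary 5.1).
4. For three agents and reachability, the time needed by near-optimal plans has no elementary bound (Theorem 5.2).

### Related work

**Verification of hyperproperties.** Model checking MDPs is undecidable for HyperPCTL [1], PHL [7] and PHyperLTL [17]. Gerlach et al. [9] obtain efficient algorithms for comparisons between probabilities of separate executions. Their properties need no self-composition, whereas ours inspect several runs at the same instant. The first of our three reductions adapts the one in [17].

**Decentralized and partially observable planning.** Our model is a transition-independent decentralized MDP (Dec-MDP) [6], whose finite-horizon complexity is studied in [3, 6, 11]. For partially observable MDPs, reachability values cannot be approximated [14]. Recent positive results restrict the model, for instance to posterior-deterministic [8] or revealing [4] processes. We allow arbitrary local dynamics and classify the objectives.

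**Techniques.** We use the stable semigroup of a language [18]. Condition (E1) below is a weakening of the Pin–Weil inequality for dot-depth one half [16]. We also use Doeblin's coupling, the variance bound for U-statistics, the Parseval argument associated with Goldreich and Levin [12], and the idea behind the one-way communication bound for indexing [13].

## 2 Background

An MDP $M$ has a finite state set $S$, a finite nonempty set of actions in each state, and rational transition probabilities. A *policy* maps finite paths to distributions over actions. By Kuhn's theorem, we may give a policy private random memory, or regard it as deterministic once a private *seed* is fixed. A team consists of $m$ *replicas* of $M$ that move in lockstep. Their runs are independent, even when they follow the same policy.

An *end component* is a nonempty set of state–action pairs that is closed under its transitions and strongly connected. A step is *internal* if its state–action pair belongs to a maximal end component (MEC), and *external* otherwise. We use two standard facts [2, 5].

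- Almost surely, the pairs used infinitely often form an end component.
- The expected number of external steps has a finite bound over all policies and initial states. It is computable by linear programming, as a maximal total reward with no reward inside end components.

### 2.1 Temporal Objectives

**Definition 2.1.** A *template* is an ω-regular language $W\subseteq\Gamma^\omega$. For a labelling $\lambda:S^m\to\Gamma$, we write $W[\lambda]$ for the event that the labels of the successive joint states form a word of $W$. A *local task* is an ω-regular condition on the state sequence of one replica.

In PHyperLTL, $W[\lambda]$ arises by substituting Boolean combinations of tagged propositions into an LTL formula.

From an automaton for $W$ one can compute a morphism $h:\Gamma^+\to\Theta$ onto a finite semigroup such that membership of $u_1u_2\cdots$ in $W$ depends only on $h(u_1),h(u_2),\dots$ [15]. In such products, we let an element of $\Theta$ stand for any word with that image. Define

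$$a\le b\quad\text{iff}\quad xay\in W\Rightarrow xby\in W\ \text{ for all }x\in\Gamma^*,\ y\in\Gamma^\omega .$$

This preorder is decidable and compatible with multiplication. When $a\not\le b$, the witness $y$ can be chosen ultimately periodic.

We write $a^\sharp$ for the idempotent power of $a$. Fix $d\ge1$ with $h(\Gamma^d)=h(\Gamma^{2d})$ and put $\Theta_0=h(\Gamma^d)$. Every nonempty word of length divisible by $d$ has its image in $\Theta_0$. Finally, if $g$ is an idempotent in the minimal ideal of a finite semigroup $L$, then $gLg$ is a group with identity $g$ [15].

## 3 Elastic Templates

### 3.1 Definition

**Definition 3.1.** Let $x\in\Gamma^*$, let $u,v\in\Gamma^+$ be distinct words of equal length, and let $y\in\Gamma^\omega$ be ultimately periodic. Write $|w|_v$ for the number of blocks $v$ in a product $w$ of blocks $u$ and $v$. These words form

- an *invariant* in $W$ if, for all $w\in\{u,v\}^+$, we have $xwy\in W$ exactly when $|w|_v=0$;
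- a *congruence* in $W$ if, for some $q\ge2$ and all $w\in\{u,v\}^+$, we have $xwy\in W$ when $|w|_v\equiv0 \pmod q$, and $xwy\notin W$ when $|w|_v\equiv1\pmod q$;
- a *persistence* in $W$ if, for all $w\in\{u,v\}^\omega$, we have $xw\in W$ exactly when $|w|_v$ is finite.

The template is *elastic* if it contains none of these patterns.

### 3.2 Algebraic Characterization

**Lemma 3.2.** *$W$ is elastic if and only if the following hold for every idempotent $e\in\Theta_0$.*

- **(E1)** *If $z\in\Theta_0$ satisfies $ez=ze=z=zz^\sharp$, then $e\le z$.*
- **(E2)** *If $f\in\Theta_0$ is idempotent and $ef=fe=f$, then $xe^\omega\in W$ implies $xf^\omega\in W$ for all $x$.*

*Proof.* All elements of $\Theta_0$ are images of words of length $d$, so they can serve as $u$ and $v$.

Suppose (E1) fails, with $xey\in W$ and $xzy\notin W$. Let $f=z^\sharp=z^q$. If $xfy\notin W$, then $(e,f)$ gives an invariant. Otherwise $z\ne f$, so $q\ge2$ and $(f,z)$ gives a congruence.

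Suppose (E1) holds and (E2) fails. Then $(e,f)$ gives a persistence. A word with infinitely many blocks $v$ behaves like $xf^\omega\notin W$. Any other word behaves like $xe^\omega$ or $xfe^\omega$, and both lie in $W$ because $e\le f$.

Conversely, take a pattern. Choose a multiple $r$ of $d$, and of $q$ in the case of a congruence, such that $a^r=a^\sharp$ for all $a\in\Theta$. Put $e=h(u^r)$ and $w=u^rvu^{2r-1}$. An invariant or a congruence violates (E1) with $z=h(w^{r+1})$. A persistence violates (E2) with $f=h(w^r)$. ∎

### 3.3 Relation to LTL

**Proposition 3.3.** *Every template built from propositional formulae with $\wedge$, $\vee$, $\bigcirc$, $\Diamond$ and $\Box\Diamond$ is elastic.*

*Proof.* The truth of $\Box\Diamond\psi$ does not depend on the position. By induction, the template is therefore a positive Boolean combination of languages $w_0\Gamma^*w_1\cdots\Gamma^*w_k\Gamma^\omega$ and conditions "the factor $w$ occurs infinitely often".

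If $xu^jy$ satisfies the template and $j$ is large, some block $u$ is untouched by the witnesses for the conditions of the first kind. It can be replaced by $v$, which excludes invariants and congruences. If $xu^\omega$ satisfies the template, so does $x(u^jv)^\omega$ for large $j$, which excludes persistences. ∎

The templates $\Box a$, $a\,\mathsf U\,b$ and $\Box(a\Rightarrow\Diamond b)$ contain invariants, and $\Diamond\Box a$ contains a persistence. An LTL template contains no congruence, since it cannot distinguish $xv^jy$ from $xv^{j+1}y$ for large $j$.

### 3.4 The Dichotomy

The *approximation problem for $W$* takes an MDP, initial states for $m$ replicas, a labelling $\lambda$, local tasks $\chi_1,\dots,\chi_m$ and a rational $\varepsilon>0$. It asks for a number within $\varepsilon$ of

$$\sup_{\sigma_1,\dots,\sigma_m}\Pr\big(W[\lambda]\wedge\chi_1\wedge\dots\wedge\chi_m\big).$$

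Fixing the seeds shows that deterministic policies, as used in [17], give the same supremum.

**Theorem 3.4.** *Let $W$ be a template.*

1. *If $W$ is elastic, its approximation problem is solvable.*
2. *Otherwise it is unsolvable for some fixed $\varepsilon>0$, even with $m=2$ and a single local task of the form $\Diamond\mathit{goal}$ or $\Box\Diamond\mathit{goal}$. If $W$ is LTL-definable, this holds for every fixed $\varepsilon<1/2$.*
3. *It is decidable which case applies.*

Part 3 follows from Lemma 3.2, whose conditions range over a finite semigroup. Part 1 is proved in Section 4.

For part 2, one agent simulates a probabilistic automaton. Since this agent sees the automaton's state, the pattern is used to stop it from adapting its input word. With an invariant or a persistence, a second agent dictates the word. With a congruence, the second agent must predict a random checksum of the word. Appendix A gives the full proof.

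## 4 Planning by Compressing Time

An *elastic objective* is a positive Boolean combination of local tasks and events $W[\lambda]$ with $W$ elastic. To model shared policies, fix $n$ *roles*, each with an initial state. A *query* consists of an elastic objective on $m$ replicas and a *binding* $\iota:\{1,\dots,m\}\to\{1,\dots,n\}$. Its probability under $(\sigma_1,\dots,\sigma_n)$ is the probability of the objective when replica $i$ takes the initial state and policy of role $\iota(i)$.

**Theorem 4.1.** *From $M$, the roles, finitely many queries and a rational $\varepsilon>0$, one can compute a finite set $\Pi$ of tuples of finite-memory randomized policies with the following property. For every tuple of policies, some tuple in $\Pi$ loses at most $\varepsilon$ on every query.*

The probability of a query under finite-memory policies can be computed exactly on a finite Markov chain. Taking the maximum over $\Pi$ therefore proves Theorem 3.4(1).

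The proof has three parts. Section 4.1 shows that, away from external steps, a long random walk is at least as good as any other behaviour. Section 4.2 shows that a process judged only at a few moments can be compressed to bounded length. Section 4.3 combines the two.

### 4.1 Rich Paths Dominate

Let $G$ be a finite directed graph with edges labelled in $\Gamma$. Assume that every edge lies on a cycle and every closed path has length divisible by $d$. Each path then stays in one strongly connected component. We identify paths with their label words where convenient.

Fix $\ell>|G|\,|\Theta|$, where $|G|$ counts vertices. A finite path is *rich* if it contains every path of length $\ell$ in its component. An infinite path is *generic* if it contains every finite path in its component. It then contains each of them infinitely often.

**Lemma 4.2.** *Let $W$ be elastic, and let $\alpha,\beta$ be finite paths of length at least $\ell$.*

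1. *If $\alpha\pi\beta$ and $\alpha\pi'\beta$ are paths and $\pi'$ is rich, then $h(\alpha\pi\beta)\le h(\alpha\pi'\beta)$. Here $\pi$ may be empty.*
2. *If $\alpha\pi$ and $\alpha\pi'$ are infinite paths and $\pi'$ is generic, then $x\alpha\pi\in W$ implies $x\alpha\pi'\in W$ for all $x\in\Gamma^*$.*

*Proof.* Let $L_s\subseteq\Theta_0$ be the semigroup of images of nonempty closed paths at the vertex $s$. Each element of $L_s$ comes from a closed path shorter than $\ell$, since we can cut between two prefixes with the same endpoint and image.

(1) Two nonempty prefixes of $\alpha$ have the same endpoint $s$ and the same image. Hence $\alpha=\alpha_1\alpha_2$, where $\alpha_1$ ends in $s$ and $h(\alpha_1)e=h(\alpha_1)$ for an idempotent $e\in L_s$. Symmetrically, $\beta=\beta_1\beta_2$, where $\beta_2$ starts in some $t$ and $fh(\beta_2)=h(\beta_2)$ for an idempotent $f\in L_t$. It suffices to prove $X\le Y$ for

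$$X=e\,h(\alpha_2\pi\beta_1)\,f,\qquad Y=e\,h(\alpha_2\pi'\beta_1)\,f.$$

Let $R$ be the image of a path from $t$ to $s$. By (E1), $e\le(YRe)^\sharp$ and $f\le(fRY)^\sharp$. Thus

$$X=eXf\le(YRe)^\sharp\, X\,(fRY)^\sharp=YZY,$$

where $Z$ is the image of a path from $t$ to $s$.

Let $g$ be an idempotent in the minimal ideal of $L_s$. The rich path $\pi'$ contains a closed path at $s$ with image $g$. So $Y=Y_1gY_2$, where $Y_1\in L_s$ and $Y_2$ is the image of a path from $s$ to $t$. Then $YZY=Y_1zY_2$, where $z=gY_2ZY_1g$ lies in the group $gL_sg$. By (E1), $g\le z^{-1}$, so $z=zg\le zz^{-1}=g$. Hence $YZY\le Y$.

(2) By Ramsey's theorem, $\pi=\pi_0c_1c_2\cdots$, where the $c_i$ are closed paths at one vertex $t$ with one idempotent image $e$. Pick $z$ in the minimal ideal of $L_t$ and put $f=(eze)^\sharp$. Let $b$ be a closed path at $t$ with image $f$ and length at least $\ell$. By (E2), $x\alpha\pi_0b^\omega\in W$.

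Since $\pi'$ is generic, we can write $\pi'=\rho\,b\,(b\rho_1b)(b\rho_2b)\cdots$ with $\rho$ rich. The bracketed factors have images in the finite group $fL_tf$, so infinitely many of their partial products coincide. Regrouping gives $\pi'=\rho'b\,b_1b_2\cdots$, with $\rho'$ rich and $h(b_i)=f$ for all $i$. By (1), $h(\alpha\pi_0b)\le h(\alpha\rho'b)$. Hence $x\alpha\pi'\in W$. ∎

### 4.2 Round Systems as an Abstraction

**Definition 4.3.** A *round system* has finitely many *classes*, each with finitely many *moves*. A move produces a random *outcome* from a set of size $o$, and the move and outcome determine the next class. Every move is either *quiet* or *loud*. Quiet moves never change the class, and every class has a quiet move called *idle*.

A *strategy* has a start class and chooses moves, possibly at random, based on its own history. The *transcript* of $m$ plays of equal length lists, in order, the tuples of moves and outcomes in the first round, the last round, and every round in which one of the plays is loud. It omits round numbers.

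A *test* consists of a binding and a function from transcripts to $[0,1]$. Its expectation is taken over $m$ independent plays of the bound strategies.

A transcript thus records an agent's quiet outcome whenever another agent is loud. The first agent does not know when this happens, and its later behaviour may depend on all its quiet outcomes. This is the difficulty in the next lemma.

**Lemma 4.4.** *From $m,n,k,o,r,\varepsilon$ one can compute $N$ with the following property. Let $\sigma_1,\dots,\sigma_n$ be strategies of any common length $T\ge2$ that never make more than $k$ loud moves, and fix $r$ tests. Then there are strategies with the same start classes and a common length between $2$ and $N$ that change the expectation of each test by at most $\varepsilon$.*

*Proof.* Put $\delta=\varepsilon/(4m^2k)$. Give round $t$ the weight $\sum_i\Pr(\sigma_i\text{ is loud in round }t)$. The total weight is at most $nk$. Greedily partition the rounds into intervals $I_1,\dots,I_J$, each of which is a single round or has weight at most $\delta$. Let the first and last rounds be intervals of their own. Any two consecutive intervals between them have total weight above $\delta$, so $J\le 2nk/\delta+3$.

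*Step 1: rehearsing each interval.* We replace each strategy $\sigma$ by a strategy $\sigma'$, which draws a seed for $\sigma$ and maintains a *virtual history* of $\sigma$. In a single-round interval, it follows $\sigma$ and records the true outcome.

At the start of a longer interval $I$, it privately draws a table with an independent outcome for each round of $I$ and each quiet move. It rehearses $\sigma$ through $I$ from the virtual history, using this table, until a loud move is called for or $I$ ends.

- **(a)** Suppose the rehearsal reaches a loud move. Then $\sigma'$ follows the rehearsal and continues it through $I$. When $\sigma$ calls for a quiet move, $\sigma'$ idles and records the outcome from the table. When $\sigma$ calls for a loud move, $\sigma'$ plays it and records the true outcome.
- **(b)** Otherwise, $\sigma'$ plays $\sigma$ from the start of $I$ and records the true outcomes. If $\sigma$ now calls for a loud move, $\sigma'$ *aborts*: it idles for the rest of $I$ and records the rehearsal as its virtual history for $I$.

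The virtual play has exactly the law of $\sigma$. To see this, condition on the seed and the earlier history. The rehearsal, completed as in (a), has the correct law. It is replaced only when both it and an independent second run are quiet, and on that event the two runs have the same law.

The real and virtual plays make the same loud moves, in the same rounds and with the same outcomes. In particular, they are always in the same class. They differ within $I$ only in case (a) or after an abort, and each of these has probability at most $\delta$.

The real and virtual transcripts of $m$ agents can therefore differ only if one agent has such a discrepancy in an interval in which *another* agent is loud. By independence, this has probability at most

$$\sum_{i\ne i'}\sum_I 2\delta\,\Pr(\text{agent }i'\text{ is loud in }I)\le2m^2k\delta=\varepsilon/2 .$$

We have gained the following property.

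> (∗) Fix the seed, the tables and the history before $I$. The rounds of $I$ in which $\sigma'$ is loud depend only on the outcomes of its loud moves in $I$. Over all outcomes, at most $ko^k$ rounds of $I$ can be loud.

*Step 2: deleting rounds.* Take $R\ge m$ copies of each $\sigma_i'$. Let $Y$ and $Y'$ be independent arrays, each holding an independent outcome for every copy, round and move. Let $\zeta$ consist of $Y'$ and the seeds and tables of all copies.

We define sets $D_j\subseteq I_j$ of *kept* rounds as functions of $\zeta$. A copy will take its true outcomes from $Y$ in kept rounds and from $Y'$ elsewhere. Suppose $N_{j-1}$ rounds are kept before $I_j$. Given $\zeta$, each copy has at most $o^{N_{j-1}}$ possible histories before $I_j$. If $I_j$ is a single round, keep it. Otherwise, keep every round of $I_j$ in which some copy can be loud after one of these histories. By (∗),

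$$N_j\le N_{j-1}+nRk\,o^{\,k+N_{j-1}}.$$

Iterating this bound $\lfloor 2nk/\delta\rfloor+3$ times from $N_0=0$ defines $N$.

Again by (∗), $D_j$ depends only on the seeds, the tables and the entries of $Y'$ before $I_j$. So the choice between $Y$ and $Y'$ on $I_j$ is independent of their entries there. By induction on $j$, the spliced array has the law of $Y$ and is independent of the seeds and tables. The $nR$ plays are consequently independent, with the laws of the $\sigma_i'$.

For fixed $\zeta$, each copy defines a deterministic strategy of length $N_J\le N$, which plays the kept rounds and simulates the others from $\zeta$. It is legal because all skipped moves are quiet. Skipping changes no transcript, since the first, last and loud rounds are kept. Let $\tau_i^\zeta$ choose one of the $R$ copies of $\sigma'_i$ uniformly and follow its deterministic strategy.

*Step 3: fixing $\zeta$.* Consider a test $(\iota,F)$. Let $\widehat F$ be the average, over all tuples $(a_1,\dots,a_m)$ of distinct indices, of $F$ applied to the transcript in which agent $i$ is copy $a_i$ of $\sigma'_{\iota(i)}$. Its mean is $\mathbb E^{\sigma'}F$. Its variance is at most $m^2/R$, because disjoint tuples give independent terms.

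Moreover, $\mathbb E[\widehat F\mid\zeta]$ is the expectation of the test under $\tau^\zeta$, conditioned on the agents choosing distinct indices. That condition fails with probability at most $m^2/R$. Jensen's inequality gives

$$\mathbb E_\zeta\,\big|\mathbb E^{\tau^\zeta}F-\mathbb E^{\sigma'}F\big|\le m/\sqrt R+m^2/R .$$

Choose $R$ so that this is at most $\varepsilon/(2r)$. For some $\zeta$, the errors of the $r$ tests sum to at most $\varepsilon/2$. Together with Step 1, this proves the lemma. ∎

### 4.3 Proof of Theorem 4.1

We allow a total loss of $8\varepsilon$, where $\varepsilon<1/8$. The theorem follows by rescaling.

Take the product of $M$ with deterministic automata for the local tasks and with a clock modulo a number $d$ that works for all templates involved. Local tasks now depend only on the states visited infinitely often, and all closed paths have length divisible by $d$.

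In the synchronous product of the graphs of $m$ end components, every edge lies on a cycle: close it up in each coordinate and repeat these cycles to a common length. Lemma 4.2 therefore applies to such products. An independent uniform walk in each component almost surely gives a generic path.

**Step 1: committing to an end component.** Extend $M$ to an MDP $M^+$. For each end component $E$, add a copy of its states with a single action, which mixes the actions of $E$ uniformly. At each original state of $E$, add a *commit* action that makes this mixed step into the copy. Labellings and local tasks are read through the projection to $M$. A finite-memory policy of $M^+$ can be executed in $M$ with finite memory.

Let $U$ be the memoryless policy of $M^+$ that chooses uniformly among internal actions, and takes a fixed action where there is none. Fix $\ell>|S^+|^m|\Theta|$ for all templates involved.

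Take any policies for the roles. By Lévy's zero–one law, there is a time $T_0$ such that, for each role, both of the following hold with probability at least $1-\varepsilon/m$.

- A fixed function of the first $T_0$ steps correctly predicts the end component $E$ that is used infinitely often.
- The run uses only pairs of $E$ from time $T_0-\ell$ onwards.

Change each policy so that at time $T_0$ it commits to its prediction, if it can, and then plays $U$. Couple the old and new runs up to $T_0$. If both conditions hold for all $m$ old runs, the new runs almost surely satisfy the same local tasks. By Lemma 4.2(2), they also satisfy each event $W[\lambda]$ that the old runs satisfy. Each query loses at most $\varepsilon$.

We have no bound on $T_0$. The remaining steps remove the dependence on it.

**Step 2: parameters.** From now on we work in $M^+$. Let $K\ge1$ bound the expected number of external steps, and let $\kappa$ be the least positive transition probability.

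Group the states of each MEC into its cyclic classes, and let each other state form a class by itself. Choose a multiple $p$ of all MEC periods and $\gamma>0$ such that $U$ moves from any state of a cyclic class to any state of that class in exactly $p$ steps with probability at least $\gamma$. An internal path of length divisible by $p$ ends in the class where it starts.

Choose the following numbers in order, with $c$, $Q$ and $B$ positive multiples of $p$:

- $A=\lceil mK/\varepsilon\rceil+2$;
- $c$ such that $(1-\gamma)^{c/p}\le\varepsilon/(mA)$;
- $Q$ such that $Q$ joint steps of $U$, from any tuple of MEC states, form a rich path with probability at least $1-\varepsilon/A$;
- $B\ge2(c+\ell)mnK/\varepsilon$;
- $k=\lceil m(1+K\kappa^{-B})/\varepsilon\rceil$.

Cut time into blocks at $t_1,t_1+B,t_1+2B,\dots$, where $B\le t_1<2B$. A step is *near a cut* if it is among the $c+\ell$ steps on either side of one. For uniformly random $t_1$, any given step is near a cut with probability at most $2(c+\ell)/B$. We can therefore fix $t_1$ so that each role takes an external step near a cut with probability at most $\varepsilon/m$. Take $T\ge2$ blocks, ending after $T_0$.

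**Step 3: abstraction.** Define a round system whose classes are those above, together with a start class for each role. A move consists of a state in the current class and a deterministic $B$-step policy from that state. Its outcome is the resulting path, and the next class is that of the last state. In a start class, the state is the role's initial state and the length is $t_1$.

A move is loud if it is a start move or takes an external step with positive probability. Add to every class an idle move with a dummy outcome. Quiet moves preserve the class because $p$ divides $B$.

Our policies induce $T$-round strategies. A loud move after the first round takes an external step with probability at least $\kappa^B$, so a strategy makes at most $1+K\kappa^{-B}$ loud moves in expectation. Truncate each strategy by idling forever in place of its $(k+1)$-st loud move. This affects a play with probability at most $\varepsilon/m$.

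Call a round of a joint play *active* if it is the first, is the last, or contains an external step. Every active round appears in the transcript, and the transcript shows which of its entries are active. Call a joint play *proper* if

- no agent idles, and each block starts where the previous one ended;
- no external step is near a cut;
- at most $A$ rounds are active.

A proper play is a joint path of $M^+$. For a query and a finite joint path $\pi$, let $g(\pi)$ be the probability of the objective when $\pi$ is continued by $U$. Define a test with the query's binding by

$$F(\theta)=\sup\{g(\pi):\pi\text{ is proper and has transcript }\theta\},\qquad\sup\emptyset=0.$$

Truncation, an external step near a cut, and more than $A-2$ external steps each have probability at most $\varepsilon$. So $\mathbb EF$ is at least the query's probability after Step 1, minus $3\varepsilon$.

Apply Lemma 4.4 to these tests. At a further loss of $\varepsilon$, we obtain strategies $\tau_i$ with at most $N$ rounds. The number $N$ is computable from the input, since outcomes are paths shorter than $2B$.

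**Step 4: realization.** We turn $\tau_i$ into a policy of $M^+$. It plays the first block directly. Before each later round, it *pauses* by playing $U$ for $Q$ steps.

The next move may prescribe a start state other than the real one. During the $B$ steps of the round, the agent therefore simulates the move privately while really playing $U$, until the simulated and real states coincide. For the rest of the round, it plays the move's policy and uses the real transitions to continue the simulation. It reports the simulated path to $\tau_i$. In idle rounds, and forever after the last round, it plays $U$.

The simulated plays have exactly the laws of the $\tau_i$. By the Markov property, we get the same joint law by sampling the simulated plays first, and then letting each real run take independent $U$-steps until it meets the simulated path and copies it for the rest of the round.

Condition on simulated plays whose transcript $\theta$ has $F(\theta)>0$. Their active rounds are those of a proper play. So there are at most $A$ of them, and they contain no idle move and no external step near a cut.

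Say that an agent *misses* an active round, other than the first, if it has not met its simulation after $c$ steps. Suppose there has been no miss so far. At the end of the latest active round, each real state equals the simulated one and lies in a MEC. Until the next active round, both runs take only internal steps, in numbers divisible by $p$, and the simulation jumps only within its class. They thus start that round in the same cyclic class.

The first $c$ simulated steps of the round are internal. At each of the times $p,2p,\dots,c$, the two runs therefore meet with conditional probability at least $\gamma$. By the choice of $c$ and $Q$, with probability at least $1-2\varepsilon$ there is no miss and every pause directly after an active round is rich.

On this event, compare the real joint path $\pi'$ with any proper play $\pi$ that has transcript $\theta$. They contain the same *pieces* in the same order: the first block, and each later active block without its first $c$ steps. Both begin with the first piece and end with the last.

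Between consecutive pieces, both paths are internal and $\pi'$ is rich. The $\ell$ steps on either side of each gap are internal and common to both. By Lemma 4.2(1), replacing the gaps of $\pi$ by those of $\pi'$, one at a time, preserves every event $W[\lambda]$ under every continuation. Local tasks depend only on the continuation, so $g(\pi')\ge g(\pi)$. Hence $g(\pi')\ge F(\theta)$, and the realized policies achieve at least $\mathbb E^\tau F-2\varepsilon$.

**Step 5: enumeration.** We have lost at most $7\varepsilon$, and the policies play $U$ from time $H=2B+N(Q+B)$ onwards. Round their action probabilities to a rational grid fine enough to change the law of each run by at most $\varepsilon/m$ in total variation. Let $\Pi$ consist of all tuples of grid policies that play $U$ from time $H$ onwards. ∎

**Complexity.** All parameters other than $N$, $H$ and the grid are elementary in the input size. The number $N$ is a tower of exponentials of elementary height, and the running time has a bound of the same kind.

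**Multiple probability constraints.** In a PHyperLTL formula, take as roles the pairs of a policy variable and an initial state. Expand the state quantifiers into finite conjunctions and disjunctions. Testing every tuple in $\Pi$ gives the following.

**Corollary 4.5.** *Consider PHyperLTL formulae over randomized policies whose body is a positive Boolean combination of constraints $\mathbb P(\varphi)\ge c$ with elastic objectives $\varphi$. Given an MDP, such a formula and $\varepsilon>0$, an algorithm either correctly reports that the formula is false, or returns finite-memory policies that satisfy it with every threshold lowered by $\varepsilon$.*

## 5 From Templates to Dec-MDP Planning

By taking disjoint unions, our model covers all transition-independent Dec-MDPs in which each agent observes exactly its own state. Their values are thus approximable for every elastic template, including joint reachability and joint Büchi objectives.

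A template is *co-safe* if each of its words has a prefix all of whose extensions belong to it. For these templates, local tasks play no part in the classification.

**Corollary 5.1.** *For a co-safe template $W$, the approximation problem without local tasks is solvable if and only if $W$ is elastic. The negative part holds for two agents.*

The proof is in Appendix A. We next show that tower-sized horizons are needed. Let $\mathrm{tow}(1)=2$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$.

**Theorem 5.2.** *For every $k\ge2$, there are three agents with $O(k)$ states each and a set of joint target states that can be reached with probability $1$, such that reaching it within $H$ steps with probability at least $1-1/(64k)$ requires $H\ge\mathrm{tow}(k)$.*

*Proof.* At every step, each of the first two agents shows a fresh fair coin and a *guess* bit of its choice. There are bells $1,\dots,k$. The first agent owns the odd bells and the second the even ones. An agent rings its bells in order, each at most once. Bell 1 rings automatically at a uniformly random time in $\{1,\dots,1000\}$, and the others ring when their owners choose. Let $t_j$ be the time at which bell $j$ rings.

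*Check $j$* succeeds if the coin shown at time $t_j$ by the owner of bell $j+1$ equals the guess shown at time $t_{j+1}$ by the owner of bell $j$.

The third agent has no choices. In its first step, it draws and stores a uniform pair $(j,b)\in\{1,\dots,k-1\}\times\{0,1\}$. The target is reached if the coin in check $j$ is $b$ or the guess in check $j$ is $1-b$. Both are conditions on a single joint state. They cover both values of $b$ exactly when both bells ring and check $j$ succeeds.

To win surely, use consecutive time windows $D_1=\{1,\dots,1000\},D_2,\dots,D_k$. The window $D_{j+1}$ has one slot for each bit pattern on $D_j$. The owner of bell $j+1$ rings in the slot that names its own coins on $D_j$. In every slot of $D_{j+1}$, the owner of bell $j$ guesses the bit that the slot's pattern assigns to $t_j$.

Now take policies that achieve probability $1-1/(64k)$ within $H$ steps, and ignore later rings. Each check fails with probability at most $1/32$. Let $a_j\le H$ be the least size of a set of times that contains $t_j$ with probability at least $1/2$. Then $a_1\ge500$.

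Fix $j<k$. Let $g_t$ denote the guesses of the owner of bell $j$, and $\xi$ the coins of the other agent. For fixed $\xi$ and $t$, put

$$S_t(\xi)=\sum_{i\le H}\Pr(t_j=i,\ g_t=\xi_i).$$

For random $\xi$, these terms are independent. The $i$-th lies in $[0,p_i]$ and has mean $p_i/2$, where $p_i=\Pr(t_j=i)$.

Fewer than $a_j$ indices have $p_i>1/a_j$, so their total mass is below $1/2$. This mass plus the mean of the remaining terms is below $3/4$. The remaining indices satisfy $\sum p_i^2\le1/a_j$. Hoeffding's inequality gives

$$\Pr\big(S_t(\xi)\ge7/8\big)\le e^{-a_j/32}.$$

Given the run of the owner of bell $j+1$, check $j$ succeeds with probability $S_{t_{j+1}}(\xi)$, or $0$ if that bell does not ring. By Markov's inequality, this quantity is at least $7/8$ with probability at least $3/4$. With probability at least $1/4$, the time $t_{j+1}$ also lies in a fixed set of size $a_{j+1}$. A union bound gives $a_{j+1}\ge\frac14e^{a_j/32}$.

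Since $a_j\ge500$, this implies $a_{j+1}/100\ge2^{a_j/100}$. Hence $H\ge a_k\ge\mathrm{tow}(k)$. ∎

## 6 Case Studies

We apply the classification to the probability objectives of the six benchmark families in [17]. One rewriting rule suffices. Suppose $a_i$ concerns only replica $i$, and add to that replica a bit $\bar a_i$ saying that $a_i$ held at all earlier times. Then

$$(a_1\wedge\dots\wedge a_m)\,\mathsf U\,\beta\ \equiv\ \Diamond(\bar a_1\wedge\dots\wedge\bar a_m\wedge\beta).$$

**Meeting.** The objective $\Diamond(T_1\wedge T_2)$ is elastic as it stands.

**Race.** If the target is absorbing, the objective is equivalent to $\neg T_1\,\mathsf U\,(T_1\wedge T_2)$, and the rule applies.

**Initial state opacity and robustness.** These are positive combinations of local tasks and until formulae covered by the rule. They use a shared policy, so we approximate their optimum over randomized policies.

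**Plan noninterference.** This is an exclusive or of two formulae of the form $\neg g_1\,\mathsf U\,g_2$. The negation of such a formula is $\Box\neg g_2\vee(\neg g_2\,\mathsf U\,(g_1\wedge\neg g_2))$. Both polarities are therefore elastic objectives after rewriting, and we again approximate the optimum over randomized policies.

**Current state opacity.** Requiring the agents always to occupy the same region puts an invariant in the template. No algorithm approximates all instances of this template, although particular grids may be easy.

## 7 Conclusion

For independent agents with local tasks, three patterns account for every ω-regular template whose optimum cannot be approximated. For all other templates, finite-memory randomized policies of computable size are near-optimal.

Three questions remain open. We have not classified templates without local tasks beyond the co-safe case. Our results for shared policies and multiple constraints use randomization. Finally, Theorem 5.2 bounds the duration of good plans, and does not exclude an elementary algorithm for their value.

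## A Undecidability for Non-Elastic Templates

For a probabilistic finite automaton $\mathcal F$, let $\mathrm{acc}(a)$ be the acceptance probability of the word $a$, and put $\nu=\sup_a\mathrm{acc}(a)$. We use two known results.

- For each fixed rational $0<\eta<1/2$, no algorithm distinguishes $\nu>1-\eta$ from $\nu\le\eta$ [14].
- It is undecidable whether $\nu=1$ [10].

A block encoding lets us assume that the alphabet is $\{0,1\}$.

*Proof of Theorem 3.4(2).* Fix a pattern in $W$. Replacing $x$ by $xuu$, we may assume $|x|\ge2$.

The MDP is the disjoint union of two components, one for each agent. Finite clocks in their states let the labelling spell $x$ and then proceed in rounds of fixed length. Just before each round, each agent selects a symbol, which it displays throughout the round. Agent 1 selects from $\{0,1,\#\}$ and feeds each selected bit to a copy of $\mathcal F$ in its state. For upper bounds on the optimum $V$, we may assume deterministic policies.

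For an invariant or a congruence, the rounds end after agent 1 displays $\#$, and the labelling then spells $y$ using that agent's clock. The local task is $\Diamond\mathit{goal}$, where $\mathit{goal}$ means that agent 1 has displayed $\#$ with $\mathcal F$ in an accepting state.

Let $\mu(a)$ be the probability that agent 1 writes exactly $a\#$ and reaches $\mathit{goal}$. Summing over the paths of $\mathcal F$ shows that $\mu(a)\le\mathrm{acc}(a)$ for every policy. Equality holds for the policy that always writes $a\#$.

**Invariant.** Agent 2 has deterministic transitions and also selects from $\{0,1,\#\}$. A round spells $u$ if the symbols agree and $v$ otherwise. A deterministic policy of agent 2 is a fixed word, and the team wins exactly when agent 1 copies it through the first $\#$ and reaches $\mathit{goal}$. Hence $V=\nu$. Given $\varepsilon<1/2$, choosing $\eta<1/2-\varepsilon$ shows that $V$ cannot be approximated within $\varepsilon$.

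**Congruence.** In round $t$, agent 2 displays a fresh uniform die $r_t\in\{0,\dots,q-1\}$. At most once in the run, it may instead display a value of its choice, without seeing that round's die. A round spells $v^ju^{q-j}$, where $j$ is the displayed value if agent 1 shows $1$ or $\#$, and $j=0$ otherwise. Let $C$ be the total number of blocks $v$ in the rounds.

If agent 1 writes a fixed word $a\#$, agent 2 can use its choice in round $|a|+1$ to ensure $C\equiv0\pmod q$. Thus $V\ge\nu$.

Suppose now that $\nu\le\eta$. Let $\vartheta$ be the round in which agent 2 uses its choice, and let $\omega\ne1$ be a $q$-th root of unity. Consider a word $a$ of length $t-1$.

- The event $\vartheta\ne t$ is determined by the dice before round $t$. On this event, $C$ contains the fresh summand $r_t$, so $\omega^C$ averages to zero.
- On the event $\vartheta=t$, the count $C$ is $\sum_{i<t}a_ir_i$ plus a value that does not depend on $a$.

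It follows that

$$\big|\mathbb E[\mathbf 1_{\Diamond\mathit{goal}}\,\omega^C]\big|\le\sum_t\mathbb E\big[\mathbf 1_{\vartheta=t}\,|Z_t|\big],\qquad Z_t=\sum_{|a|=t-1}\mu(a)\,\omega^{\sum_i a_ir_i}.$$

Distinct binary words of equal length give orthogonal characters, so $\mathbb E|Z_t|^2=\sum_{|a|=t-1}\mu(a)^2$. By Cauchy–Schwarz, the sum above is at most $(\sum_a\mu(a)^2)^{1/2}\le\sqrt\eta$. Fourier inversion gives

$$\Pr(\Diamond\mathit{goal}\wedge C\equiv1)\ge\Pr(\Diamond\mathit{goal})/q-\sqrt\eta .$$

These runs lose, so $V\le1-1/q+\sqrt\eta$. With $\eta=1/(16q^2)$, the two cases give $V>1-\eta$ and $V\le1-3/(4q)$. An approximation within $1/(5q)$ would distinguish them.

**Persistence.** Agent 2 is as in the invariant case. The rounds continue forever, and $\mathcal F$ is reset after each $\#$ of agent 1. A round spells $v$ if the symbols differ, or if agent 1 displays $\#$ with $\mathcal F$ in a rejecting state. Otherwise it spells $u$. The local task is that agent 1 displays $\#$ infinitely often.

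If $\nu=1$, both agents write $a_1\#a_2\#\cdots$ with $\mathrm{acc}(a_j)\ge1-2^{-j}$. By Borel–Cantelli, almost surely only finitely many blocks $v$ occur, so $V=1$.

Suppose $\nu<1$. For the team to win, the word of agent 2 must contain infinitely many $\#$, and from one of them onwards no round may spell $v$. After a common $\#$, the conditional probability of avoiding $v$ through the next $\#$ of agent 2 is at most $\nu$. Each of the countably many starting points therefore succeeds with probability zero, and $V=0$.

Thus no approximation within $\varepsilon<1/2$ is possible. Since LTL templates contain no congruence, the last claim of part 2 follows as well. ∎

*Proof of Corollary 5.1.* The positive part is Theorem 3.4(1). Let $W$ be co-safe and not elastic. It contains no persistence, since $xu^\omega\in W$ implies $xu^jv^\omega\in W$ for large $j$. So it contains an invariant or a congruence. Take the corresponding reduction, with labelling $\lambda$ and optimum $V$.

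Let $W'$ consist of the words of $W$ that begin with the first letter of $x$. This set is open. It is not closed, because membership would then depend on a bounded prefix, whereas $xu^jy\in W'$ and $xu^jvy\notin W'$ for all $j\ge1$.

Choose an ultimately periodic word $x'u'^\omega$ in the closure of $W'$ but outside $W'$. We may assume that $x'$ is nonempty and that $u'$ loops at the state reached after $x'$ in a deterministic automaton for $W$. Then some ultimately periodic $y'$ satisfies $x'u'^jy'\in W$ for all $j\ge0$.

With an extra clock in agent 1, define a labelling $\lambda'$ that spells $x'$, repeats $u'$ until $\mathit{goal}$ has been reached, and then spells $y'$. The event $W[\lambda']$ is exactly $\Diamond\mathit{goal}$.

Let each agent toss and store a fair coin in its first step, which involves no choice. Use $\lambda$ if the coins agree and $\lambda'$ otherwise. This is well defined because both labellings start with the same letter. Write $\Pr_b$ for probabilities under the two policies conditioned on coin value $b$. Since $\Diamond\mathit{goal}$ depends only on agent 1, the winning probability is

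$$\frac14\sum_{b\in\{0,1\}}\Big(\Pr\nolimits_b(W[\lambda])+\Pr\nolimits_b(\Diamond\mathit{goal})\Big).$$

The new optimum therefore lies between $V$ and $(1+V)/2$. For an invariant with $\eta=1/4$, it is above $3/4$ or at most $5/8$. For a congruence, it is above $1-1/(16q^2)$ or at most $1-3/(8q)$. In both cases a fixed gap remains, so the optimum cannot be approximated. ∎
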